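# A short proof of data-driven stability conditions for continuous-time systems under aperiodic sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berberich, Wildhagen, Hertneck and Allgöwer gave matrix inequalities which certify exponential stability under aperiodically sampled state-feedback, for all linear systems consistent with measured data and a quadratic noise bound. We give a short, self-contained proof of their analysis theorem and of their design theorem. It rests on a quadratic function of the current state and the last sample. Written in terms of a difference quotient, the exact derivative of this function is affine in the time since the last sample, and the matrix inequalities bound its two endpoint values. No Lyapunov–Krasovskii functional, integral inequality, inertia argument or Schur complement is needed. The proof also shows that the design theorem holds without its invertibility and inertia assumption on the data.

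## 1. Introduction

Consider a plant $\dot x(t)=Ax(t)+Bu(t)$ whose input $u(t)=Kx(t_k)$ is updated at irregular times $t_k$. A number $h>0$ is a lower bound on the maximum sampling interval (MSI) if the loop is exponentially stable whenever consecutive updates are at most $h$ apart. Model-based methods for finding such bounds are surveyed by Hetel et al. (2017). Berberich et al. (2021) obtained bounds from noisy measurements alone. Their main result (Theorem 4 there) treats a given gain $K$, and a companion result (Theorem 5 there) is suited to searching for $K$.

Their proof delegates two steps to the literature. First, the bound on $(A,B)$ provided by the data is transposed by the dualization lemma (Scherer and Weiland, 2000, Lemma 4.9). This is an inertia argument, as is the later proof by van Waarde et al. (2022, Lemma 3); see also van Waarde et al. (2023, Proposition 3.1). Second, stability is inferred from Fridman (2010, Proposition 1), which rests on an integral functional of the past trajectory, Jensen's inequality and a Lyapunov–Krasovskii argument. The design theorem takes two more dualizations and a Schur complement. We know of no simpler proof in the literature.

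In this paper, we replace each delegated step by an identity. The first is the Pythagorean identity for an indefinite quadratic form. The second is the product rule, applied to

$$
V=x^\top P_1x+\Big(\frac h\tau-1\Big)\big(x-x(t_k)\big)^\top R\,\big(x-x(t_k)\big),\qquad \tau=t-t_k. \tag{1}
$$

Both theorems then follow by evaluating each matrix inequality at one explicit vector. No external result is invoked in these proofs.

Several ingredients come from earlier work. The data-dependent bound is due to van Waarde et al. (2020) in discrete time and to Berberich et al. (2021) in continuous time. Discarding a nonnegative multiplier term is the easy direction of the S-procedure. The difference quotient, the slack matrices $P_2,P_3$ and the reduction to $\tau\in\{0,h\}$ are taken from Fridman (2010). Timer-dependent weights on the sampling error are familiar from the hybrid approach (Naghshtabrizi et al., 2008; Nešić et al., 2009), and Briat (2013, 2016) studies clock-dependent Lyapunov functions as an alternative to functionals. Our main observation, which we have not found elsewhere, is that the singular weight $h/\tau-1$ produces precisely the required inequalities by exact differentiation.

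### Notation

We write $(a,b)$ for the column vector obtained by stacking $a$ and $b$, and $|\cdot|$ for the Euclidean norm. The quadratic form of a symmetric matrix $M$ is $M[\xi]:=\xi^\top M\xi$. We abbreviate $M[(a,b)]$ to $M[a,b]$, and likewise for more blocks. The symbols $\succ,\succeq,\prec,\preceq$ refer to definiteness of symmetric matrices.

## 2. Preliminaries

The setting is that of Berberich et al. (2021). Fix $h>0$. A sampling sequence is *admissible* if $t_0=0$, $t_{k+1}-t_k\in(0,h]$ for all $k$, and $t_k\to\infty$. For $K\in\mathbb R^{m\times n}$, the closed loop is

$$
\dot x(t)=Ax(t)+BKx(t_k),\qquad t\in[t_k,t_{k+1}), \tag{2}
$$

with continuous state $x(t)\in\mathbb R^n$. Throughout, $\Theta:=\begin{bmatrix}A&B\end{bmatrix}$.

The data are $N$ samples of the state derivative, the state and the input. They form the columns of $\dot X,X\in\mathbb R^{n\times N}$ and $U\in\mathbb R^{m\times N}$, and we put $Z:=\begin{bmatrix}X\\U\end{bmatrix}$. Noise enters through a known matrix $B_d\in\mathbb R^{n\times m_d}$ of full column rank and belongs to

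$$
\mathcal D:=\Big\{D\in\mathbb R^{m_d\times N}\Bigm|\begin{bmatrix}D^\top\\I\end{bmatrix}^\top P_d\begin{bmatrix}D^\top\\I\end{bmatrix}\succeq0\Big\},\qquad
P_d=\begin{bmatrix}Q_d&S_d\\S_d^\top&R_d\end{bmatrix},
$$

where $P_d$ is symmetric and $Q_d\prec0$. The systems which explain the data form the set

$$
\Sigma_c:=\{\Theta\mid \dot X=\Theta Z+B_dD\text{ for some }D\in\mathcal D\}.
$$

All four matrix inequalities of Berberich et al. (2021) concern matrices of the shape

$$
\mathcal M(W,\Pi;F,G,H):=
\begin{bmatrix}I&0\\F&G\\0&I\\H&0\end{bmatrix}^\top
\operatorname{diag}\left(\begin{bmatrix}0&W^\top\\W&0\end{bmatrix},\Pi\right)
\begin{bmatrix}I&0\\F&G\\0&I\\H&0\end{bmatrix}.
$$

We only use the associated quadratic form,

$$
\mathcal M[\xi,w]=2(W\xi)^\top(F\xi+Gw)+\Pi[w,H\xi]. \tag{3}
$$

Section 3 determines the sign of the last term in (3). Sections 4 and 5 relate the first term to the derivative of (1), for analysis and design respectively.

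## 3. Data-driven system bounds

Define

$$
P_c:=\begin{bmatrix}-Z&0\\\dot X&B_d\end{bmatrix}P_d\begin{bmatrix}-Z&0\\\dot X&B_d\end{bmatrix}^\top .
$$

If $P_c$ is invertible, we also set

$$
\begin{bmatrix}\tilde Q_c&\tilde S_c\\\tilde S_c^\top&\tilde R_c\end{bmatrix}:=P_c^{-1},\qquad
\tilde P_c:=\begin{bmatrix}-\tilde R_c&\tilde S_c^\top\\\tilde S_c&-\tilde Q_c\end{bmatrix},
$$

with $\tilde R_c\in\mathbb R^{n\times n}$. For $q,z\in\mathbb R^{n+m}$ and $b,w\in\mathbb R^n$, these definitions say that

$$
P_c[q,b]=P_d[\dot X^\top b-Z^\top q,\;B_d^\top b],\qquad \tilde P_c[w,z]=-P_c^{-1}[z,-w]. \tag{4}
$$

**Lemma 1.** *Let $\Theta\in\Sigma_c$.*

*(i) $P_c[\Theta^\top b,b]\ge0$ for all $b\in\mathbb R^n$.*

*(ii) If $P_c$ is invertible, then $\tilde P_c[\Theta z,z]\ge0$ for all $z\in\mathbb R^{n+m}$.*

**Proof.** (i) Write $\dot X-\Theta Z=B_dD$ with $D\in\mathcal D$. By (4), $P_c[\Theta^\top b,b]=P_d[D^\top B_d^\top b,\,B_d^\top b]\ge0$.

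(ii) Put $p=(q,b):=P_c^{-1}(z,-\Theta z)$ and $\ell:=(\Theta^\top b,b)$. Then $\ell^\top P_cp=b^\top\Theta z-b^\top\Theta z=0$, and the second block of $p-\ell$ is zero. Hence, by (4),

$$
P_c[p]+P_c[\ell]=P_c[p-\ell]=Q_d\big[Z^\top(q-\Theta^\top b)\big]\le0 .
$$

Therefore $\tilde P_c[\Theta z,z]=-P_c[p]\ge P_c[\ell]\ge0$ by (i). $\blacksquare$

Part (ii) is all that is needed of the dualization lemma. It is a semidefinite variant of the fact that the inverse of a quasidefinite matrix is quasidefinite (compare Vanderbei, 1995).

Part (i) is one half of the parametrization in Berberich et al. (2021, Theorem 1). We do not need the other half, but it also follows from (4). Suppose that a matrix $\Theta$ satisfies the inequality in (i). Since $Q_d\prec0$, the condition $B_d^\top b=0$ forces $(\dot X-\Theta Z)^\top b=0$. Thus $\dot X-\Theta Z=B_dD$ for some $D$, and $D\in\mathcal D$ because $B_d^\top$ is onto.

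## 4. Stability analysis for a given controller

We begin with a single system $\Theta$. Let $P_1\succ0$, $R\succ0$, $P_2$ and $P_3$ be $n\times n$ matrices. For $x,y,v\in\mathbb R^n$ and $\tau\in[0,h]$, put

$$
b:=P_2x+P_3y,\qquad z_\tau:=\big(x,\;K(x-\tau v)\big),
$$

$$
L_\tau(x,y,v):=2x^\top P_1y+2(h-\tau)\,v^\top Ry-hR[v]+2b^\top(\Theta z_\tau-y). \tag{5}
$$

**Proposition 2.** *Suppose that, for some $\alpha>0$, the inequality*

$$
L_\tau(x,y,v)\le-\alpha\big(P_1[x]+h^2R[v]\big)\quad\text{for all }x,y,v \tag{6}
$$

*holds at $\tau=0$ and at $\tau=h$. Then, for every admissible sampling sequence, the solutions of (2) satisfy*

$$
P_1[x(t)]\le e^{-\alpha t}P_1[x(0)],\qquad t\ge0. \tag{7}
$$

**Proof.** Since $L_\tau$ is affine in $\tau$, (6) holds for all $\tau\in[0,h]$. For $t\in(t_k,t_{k+1})$, let $\tau=t-t_k$, $x=x(t)$ and $v=(x(t)-x(t_k))/\tau$. Then (2) reads $\dot x=\Theta z_\tau$, and (1) reads

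$$
V=P_1[x]+\tau(h-\tau)R[v].
$$

The product rule applied to (1) gives

$$
\dot V=2x^\top P_1\dot x+2(h-\tau)\,v^\top R\dot x-hR[v]=L_\tau(x,\dot x,v)\le-\alpha V,
$$

where the last step uses (6) and $\tau(h-\tau)\le h^2$. As $t\downarrow t_k$, we have $v\to(A+BK)x(t_k)$, so $V\to P_1[x(t_k)]$. Consequently,

$$
P_1[x(t)]\le V(t)\le e^{-\alpha(t-t_k)}P_1[x(t_k)].
$$

By continuity of $x$, the inequality between the outer terms extends to $t=t_{k+1}$. Since $t_k\to\infty$, induction on $k$ gives (7). $\blacksquare$

The main theorem now follows by substitution. Let $E:=\begin{bmatrix}0&I&0\end{bmatrix}^\top\in\mathbb R^{3n\times n}$.

**Theorem 3** (Berberich et al., 2021, Theorem 4). *Let $P_c$ be invertible. Suppose that $\lambda_1,\lambda_2>0$, $P_1\succ0$, $R\succ0$, $P_2$ and $P_3$ satisfy*

$$
M_1:=\mathcal M\left(\begin{bmatrix}P_1&0\\P_2&P_3\\0&R\end{bmatrix},\lambda_1\tilde P_c;\;
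\begin{bmatrix}0&I\\0&-I\\0&\frac h2I\end{bmatrix},E,\begin{bmatrix}I&0\\K&0\end{bmatrix}\right)\prec0,
$$

$$
M_2:=\mathcal M\left(\begin{bmatrix}P_1&0&0\\P_2&P_3&0\\0&0&R\end{bmatrix},\lambda_2\tilde P_c;\;
\begin{bmatrix}0&I&0\\0&-I&0\\0&0&-\frac h2I\end{bmatrix},E,\begin{bmatrix}I&0&0\\K&0&-hK\end{bmatrix}\right)\prec0 .
$$

*Then (2) is exponentially stable for every $\Theta\in\Sigma_c$ and every admissible sampling sequence. Moreover, (7) holds with one $\alpha>0$ for all of them.*

**Proof.** Choose $\varepsilon>0$ with $M_1,M_2\preceq-\varepsilon I$, and let $\Theta\in\Sigma_c$. By (3),

$$
\begin{aligned}
M_1[x,y,\Theta z_0]&=2x^\top P_1y+2b^\top(\Theta z_0-y)+hR[y]+\lambda_1\tilde P_c[\Theta z_0,z_0],\\
M_2[x,y,v,\Theta z_h]&=2x^\top P_1y+2b^\top(\Theta z_h-y)-hR[v]+\lambda_2\tilde P_c[\Theta z_h,z_h].
\end{aligned}
$$

The last term of each line is nonnegative by Lemma 1(ii). By (5), the other terms sum to $L_0+hR[y-v]$ in the first line and to $L_h$ in the second. Thus

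$$
L_0\le-\varepsilon|(x,y)|^2-hR[y-v],\qquad L_h\le-\varepsilon|(x,y,v)|^2 .
$$

Both right-hand sides are negative definite quadratic forms in $(x,y,v)$ which do not involve $\Theta$. Hence (6) holds at both endpoints for a sufficiently small $\alpha>0$ independent of $\Theta$, and Proposition 2 applies. $\blacksquare$

The conditions $M_1\prec0$ and $M_2\prec0$ are exactly inequalities (12) and (13) of Berberich et al. (2021). Their Assumption 3 requires that $P_c$ be invertible with $m_d$ positive eigenvalues. Invertibility is needed to define $\tilde P_c$, while the eigenvalue count plays no role above.

The argument also reproves the model-based criterion of Fridman (2010, Proposition 1), whose two matrices have the quadratic forms $L_0+hR[y-v]$ and $L_h$. To see where the saving comes from, recall the functional used there:

$$
P_1[x(t)]+(h-\tau)\int_{t_k}^tR[\dot x(s)]\,\mathrm ds .
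$$

Its derivative contains an integral, which has to be estimated. The function (1) is the value of this functional on the straight path from $x(t_k)$ to $x(t)$, traversed at constant speed. Both $V$ and $\dot V$ are then quadratic forms in the same three vectors $x,\dot x,v$, so the exponential rate follows from definiteness alone.

## 5. Controller design without assumptions on the data matrix $P_c$

The design conditions contain $P_c$ rather than its inverse, so part (i) of Lemma 1 suffices. The following is Theorem 5 of Berberich et al. (2021), with their inequalities (15) and (16) but without their Assumption 3.

**Theorem 4.** *Suppose that $K$, $\tilde\lambda_1,\tilde\lambda_2>0$, $R\succ0$ and $Q=\begin{bmatrix}Q_1&0\\Q_2&Q_3\end{bmatrix}$, with $Q_1\succ0$ and $Q_3+Q_3^\top\succ0$, satisfy*

$$
M_3:=\mathcal M\left(\operatorname{diag}(Q,R),\tilde\lambda_1P_c;\;
\begin{bmatrix}0&0&0\\I&-I&R\\0&0&-\frac1{2h}I\end{bmatrix},\begin{bmatrix}I&K^\top\\0&0\\0&0\end{bmatrix},E^\top\right)\prec0,
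$$

$$
M_4:=\mathcal M\left(\operatorname{diag}(Q,R^{-1}),\tilde\lambda_2P_c;\;
\begin{bmatrix}0&0&0\\I&-I&0\\0&0&-\frac h2I\end{bmatrix},\begin{bmatrix}I&K^\top\\0&0\\0&-hK^\top\end{bmatrix},E^\top\right)\prec0 .
$$

*Then (2) is exponentially stable for every $\Theta\in\Sigma_c$ and every admissible sampling sequence. Moreover, (7) holds with $P_1=Q_1^{-1}$ and one $\alpha>0$ for all of them.*

**Proof.** The blocks $Q_1$ and $Q_3$ are invertible, so we may define $\begin{bmatrix}P_1&0\\P_2&P_3\end{bmatrix}:=Q^{-1}$. With $b=P_2x+P_3y$ as before, $Q(P_1x,b)=(x,y)$. Let $\Theta\in\Sigma_c$. By (3),

$$
\begin{aligned}
M_3[P_1x,b,hv,\Theta^\top b]&=2b^\top\Theta z_0+2y^\top(P_1x-b+hRv)-hR[v]+\tilde\lambda_1P_c[\Theta^\top b,b],\\
M_4[P_1x,b,Rv,\Theta^\top b]&=2b^\top\Theta z_h+2y^\top(P_1x-b)-hR[v]+\tilde\lambda_2P_c[\Theta^\top b,b].
\end{aligned} \tag{8}
$$

The last term of each line is nonnegative by Lemma 1(i). By (5), the other terms sum to $L_0$ and $L_h$, respectively. Choosing $\varepsilon>0$ with $M_3,M_4\preceq-\varepsilon I$, we obtain

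$$
L_0\le-\varepsilon\big(|Q^{-1}(x,y)|^2+|hv|^2\big),\qquad L_h\le-\varepsilon\big(|Q^{-1}(x,y)|^2+|Rv|^2\big).
$$

Again, both bounds are negative definite in $(x,y,v)$ and independent of $\Theta$, so Proposition 2 applies with a common $\alpha>0$. $\blacksquare$

This proof does not pass through Theorem 3. By (8), up to a change of variables and the multiplier term, the two design inequalities are the endpoint conditions on $L_\tau$ themselves.

## 6. Example

The following example can be checked by hand and shows that Theorem 4 covers data for which $P_c$ is singular. Take two exact measurements of the integrator $\dot x=u$:

$$
Z=I_2,\qquad \dot X=\begin{bmatrix}0&1\end{bmatrix},\qquad B_d=1,\qquad P_d=\operatorname{diag}(-1,-1,0).
$$

Then $\Sigma_c$ consists of $\Theta=\begin{bmatrix}0&1\end{bmatrix}$ alone. Moreover, $P_c[q,b]=-|q-\Theta^\top b|^2$, so $P_c$ is singular.

Choose $K=-1$ and $P_1=P_2=P_3=R=1$, that is, $Q_1=Q_3=1$ and $Q_2=-1$. Expanding (5) gives

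$$
\begin{aligned}
L_0&=-\tfrac12(2x+y)^2-\big(\tfrac32-h\big)y^2-h(y-v)^2,\\
L_h&=-\tfrac12(x-y)^2-\big(\tfrac32-h\big)(x+y)^2-h(x+y-v)^2 .
\end{aligned}
$$

Both forms are negative definite for $0<h<3/2$. By (8), $M_3$ and $M_4$ are then negative definite on the subspace $q=\Theta^\top b$, which is the kernel of their negative semidefinite multiplier term. Finsler's lemma states that if a symmetric matrix $M$ is negative definite on the kernel of $S\preceq0$, then $M+\lambda S\prec0$ for all large $\lambda$. Hence $M_3,M_4\prec0$ for large $\tilde\lambda_1,\tilde\lambda_2$, and Theorem 4 certifies every $h<3/2$.

Between samples, $x(t)=(1-\tau)x(t_k)$. For $x(t_k)\neq0$, the square $x(t)^2$ therefore grows once $\tau>1$, whereas $V=\big(1-(2-h)\tau\big)x(t_k)^2$ decreases throughout the interval.
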